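# The largest modular sublattices of the model inclusion lattice of coloured Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

## Abstract

Coloured Gaussian graphical models for paired data are known to form a non-distributive sublattice of the lattice of RCON models. We prove that this sublattice is modular and that it solves an extremal problem. Let $\mu(n)=5^{\lfloor n/2\rfloor}2^{n \bmod 2}$. We show that a modular sublattice of the lattice of RCON models on $p$ variables has at most $\mu(p-1)\,\mu\big(\binom p2\big)$ elements. We identify all the sublattices attaining this bound and give elementary rules for their meet and join. The corresponding result is proved also when equality constraints are allowed only within prescribed classes of parameters. It follows that, among the RCON models invariant under a common change of unit in each pair of twin variables, the models for paired data form a modular sublattice of the largest possible size. We also determine all their maximal distributive sublattices. The key step is the sharp bound $\mu(n)$ for the size of a modular sublattice of the lattice of partitions of $n+1$ elements.

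**Keywords:** Modular lattice, paired data, partition lattice, RCON model, search space, triangular cactus.

## 1. Introduction

A Gaussian graphical model (GGM) prescribes zeros in the concentration matrix of a normal random vector (Lauritzen, 1996). The RCON models of Højsgaard and Lauritzen (2008) prescribe equalities between concentrations as well, and these are displayed by colouring the vertices and the edges of the graph. Such equalities are natural for paired data, where each variable has a twin, as happens for homologous regions in the two hemispheres of the brain (Ranciati et al., 2021). The following small instance will accompany our results.

**Example 1 (Frets' Heads)** *These data record head height and head breadth for two brothers in each of 25 families (Whittaker, 1990, Section 8.4). We write $H,B$ for the measurements on the elder brother and $H',B'$ for their twins. One may ask, for instance, whether the concentration of $(H,B)$ equals that of $(H',B')$.*

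Model search moves through a family of models by taking meets and joins, so the choice of a family involves a compromise between richness and regularity. GGMs form a distributive lattice under model inclusion. RCON models form a much larger lattice $\mathcal M$, which is not distributive (Gehrmann, 2011). Roverato and Nguyen (2022, Theorems 4 and 5) proved that the RCON models for paired data (PD-RCON) form a non-distributive sublattice $\mathcal P$ of $\mathcal M$, computed its meet and join, and asked about its distributive sublattices. Later, Roverato and Nguyen (2024) obtained a distributive lattice on the same models by replacing model inclusion with a different order. Here we keep model inclusion and consider modularity, the classical weakening of distributivity. In a modular lattice, two distinct models have a common neighbour above if and only if they have one below. We ask how large a sublattice of $\mathcal M$ with this property can be.

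The question leads to the lattice of partitions of $n+1$ elements, for which the distributive case is understood. A distributive sublattice has at most $2^n$ elements, simply because its length is at most $n$; see Czédli (2018) and Basu (2021). The largest Boolean sublattices correspond to trees (Foldes and Radeleczki, 2026, Proposition 1.4). For modular lattices length gives no bound on size, and every finite modular lattice occurs in some finite partition lattice (Pudlák and Tůma, 1980). Wild (2017) studied which modular lattices admit cover-preserving embeddings, and noted that products of diamonds and two-element chains do. Thus the lattices that turn out to be extremal below are familiar. To our knowledge, the upper bound and its case of equality are new, and they do not assume that the embedding preserves covers.

In this paper we set
$$\mu(n)=5^{\lfloor n/2\rfloor}\,2^{\,n \bmod 2},$$
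and prove that $\mu(n)$ is the largest size of a modular sublattice of the lattice of partitions of $n+1$ elements (Theorem 9). From this we obtain all the largest modular sublattices of $\mathcal M$, also when only prescribed classes of parameters may be compared, together with rules for their meet and join (Theorem 10). The theorems of Roverato and Nguyen (2022) are then strengthened as follows, for $p=2q\ge4$ variables (Theorem 12). The lattice $\mathcal P$ is modular. No modular sublattice is larger among the RCON models invariant under a common change of unit in each pair of twins. Without this invariance larger ones exist, but they gain a factor of less than $3^q$ over $|\mathcal P|=4^q5^{q(q-1)}$. Finally, we describe all the distributive sublattices of $\mathcal P$ (Corollary 13).

## 2. Background

### 2.1 Coloured graphical models

Let $Y_V$ be a Gaussian vector indexed by $V=\{1,\dots,p\}$, $p\ge 2$, with concentration matrix $\Theta=(\theta_{ij})$. Let $F$ be the set of the $\binom p2$ possible edges on $V$. We write $\theta_i=\theta_{ii}$ for $i\in V$ and $\theta_e=\theta_{ij}$ for $e=(i,j)\in F$. We also introduce a symbol $*$ and set $\theta_*=0$, so that a zero constraint becomes an equality constraint.

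A *coloured graph* $\mathcal G$ consists of an edge set $E_{\mathcal G}\subseteq F$, a partition of $V$ into vertex colour classes and a partition of $E_{\mathcal G}$ into edge colour classes. A class with one element is *atomic*, and $\mathcal G$ is *uncoloured* if all its classes are atomic. Let $W(\mathcal G)$ be the linear space of the symmetric matrices such that $\theta_e=0$ for $e\notin E_{\mathcal G}$ and $\theta_u=\theta_w$ whenever $u$ and $w$ have the same colour. Its dimension is the number of colour classes. The *RCON model* of $\mathcal G$ consists of the Gaussian distributions with $\Theta\in W(\mathcal G)$. We identify models with their graphs and denote the family of all of them by $\mathcal M$.

Gehrmann (2011) showed that $\mathcal G$ is a submodel of $\mathcal H$, written $\mathcal G\preceq\mathcal H$, exactly when

- (S1) $E_{\mathcal G}\subseteq E_{\mathcal H}$;
- (S2) each vertex colour class of $\mathcal G$ is a union of vertex colour classes of $\mathcal H$;
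- (S3) each edge colour class of $\mathcal G$ is a union of edge colour classes of $\mathcal H$.

With this order $\mathcal M$ is a lattice, whose meet and join we denote by $\wedge$ and $\vee$.

### 2.2 Search spaces and lattices

All our lattices are finite and non-empty. A *sublattice* is a subset closed under meet and join. An *atom* covers the least element and a *coatom* is covered by the greatest. An element other than the least is *join-irreducible* if it is not the join of two smaller elements. A lattice is *modular* if $a\le c$ implies $a\vee(b\wedge c)=(a\vee b)\wedge c$. This property passes to duals, sublattices, homomorphic images and direct products. The *diamond* $M_3$ consists of a least element, a greatest element and three incomparable elements between them. It is modular but not distributive. The two-element chain is denoted by $\mathbf 2$.

We use the following classical facts on a finite modular lattice; see Birkhoff (1967, Chapters I and IV) or Grätzer (2011, Chapter V).

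- (F1) The intervals $[a\wedge b,a]$ and $[b,a\vee b]$ are isomorphic.
- (F2) The following are equivalent: the greatest element is a join of atoms; the least element is a meet of coatoms; every element is a join of atoms. In this case the lattice is called *atomistic*.
- (F3) If the lattice is atomistic, then it is a direct product of copies of $\mathbf 2$ and of subspace lattices of irreducible projective geometries of dimension $d\ge1$. Each such geometry has an order $s\ge2$: every line has $s+1$ points, exactly $s^d$ points lie outside any hyperplane, and exactly $s^d$ hyperplanes miss any point.

For a finite set $X$, let $\Pi(X)$ be the lattice of its partitions, where $x\sqsubseteq y$ means that $x$ is finer than $y$. Its meet and join are written $\sqcap$ and $\sqcup$, and its least element is the *discrete* partition into singletons. The *rank* $\rho(x)$ is $|X|$ minus the number of blocks of $x$. The *support* $\operatorname{supp}(x)$ is the union of the blocks with more than one element. Clearly,
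$$|\operatorname{supp}(x)|\le2\rho(x),\qquad \operatorname{supp}(x\sqcup y)=\operatorname{supp}(x)\cup\operatorname{supp}(y).$$
The partitions coarser than $z$ can be identified with the partitions of the set $X/z$ of blocks of $z$. In $\Pi(X/z)$ the partition $x\sqcup z$ has rank at most $\rho(x)$, because $x$ is a join of $\rho(x)$ partitions of rank one.

## 3. RCON models with triangular constraints

In this section we introduce the families that will prove to be extremal. Since it is not always meaningful to equate two given parameters, we first specify which comparisons are allowed.

**Definition 1** *A* frame *is a pair formed by a partition $\mathcal A$ of $V$ and a partition $\mathcal B$ of $F$. Its* cells *are the members of $\mathcal A$ and the sets $B\cup\{*\}$ with $B\in\mathcal B$. We denote by $\mathcal N=\mathcal N(\mathcal A,\mathcal B)$ the family of RCON models in which every colour class is contained in a cell.*

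The *trivial frame* has the two cells $V$ and $F\cup\{*\}$, and gives $\mathcal N=\mathcal M$. For $\mathcal G\in\mathcal N$ and a cell $X$, we define a partition $\mathcal G_X$ of $X$. Its blocks are the colour classes contained in $X$ and, if $*\in X$, one more block formed by $*$ and the edges of $X$ that are missing from $\mathcal G$. Counting colour classes gives
$$\dim W(\mathcal G)=p+|F|-\sum_X\rho(\mathcal G_X).\tag{1}$$

The next lemma restates the description of $\mathcal M$ by partitions in Gehrmann (2011), in a form that applies to any frame.

**Lemma 2** *The family $\mathcal N$ is a sublattice of $\mathcal M$. The map $\mathcal G\mapsto(\mathcal G_X)_X$ is a bijection from $\mathcal N$ onto $\prod_X\Pi(X)$, and*
$$(\mathcal G\vee\mathcal H)_X=\mathcal G_X\sqcap\mathcal H_X,\qquad(\mathcal G\wedge\mathcal H)_X=\mathcal G_X\sqcup\mathcal H_X .$$

**Proof** Consider first the trivial frame, for which the map is clearly bijective. Condition (S2) says that $\mathcal H_V\sqsubseteq\mathcal G_V$. Condition (S3), which implies (S1), says that each block of $\mathcal G_{F\cup\{*\}}$ avoiding $*$ is a union of blocks of $\mathcal H_{F\cup\{*\}}$. The block of $*$ is then such a union too, so (S3) is equivalent to $\mathcal H_{F\cup\{*\}}\sqsubseteq\mathcal G_{F\cup\{*\}}$. Hence the map is an isomorphism onto the dual of the product.

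For a general frame, $\mathcal G\in\mathcal N$ means that every block of these two partitions that avoids $*$ lies in a member of $\mathcal A$ or $\mathcal B$. A block of $x\sqcap y$ avoiding $*$ lies in a block of $x$ or of $y$ avoiding $*$. A block of $x\sqcup y$ avoiding $*$ is a connected union of blocks of $x$ and $y$ avoiding $*$. Hence $\mathcal N$ is a sublattice.

The partitions $\mathcal G_X$ are the restrictions of the two partitions to the cells, and they can be chosen freely. As equivalence relations, the two partitions are generated by these restrictions. Therefore the map is bijective, and $\mathcal G\preceq\mathcal H$ if and only if $\mathcal H_X\sqsubseteq\mathcal G_X$ for every cell. The two formulas follow. ■

We describe sets of elementary constraints by simple graphs on the cells. To avoid confusion with the edges of a model, the edges of such a graph are called *links*. The link $\{u,w\}$ stands for the constraint $\theta_u=\theta_w$.

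**Definition 3** *A graph $K$ on a set $X$ is* triangular *if all its cycles have length three. It is* full *if, in addition, it is connected and has at most one bridge.*

In a triangular graph no two triangles share a link, since they would contain a cycle of length four. Every link is therefore a bridge or belongs to exactly one triangle. Connected graphs of this kind with no bridge are known as triangular cacti.

Suppose that $|X|=n+1$ and that $K$ has $t$ triangles and $k$ bridges. Removing one link from each triangle leaves a spanning forest, so that $2t+k\le n$, with equality exactly when $K$ is connected. Hence
$$K\text{ is full}\iff t=\lfloor n/2\rfloor\text{ and }k=n\bmod 2\iff5^t2^k=\mu(n).\tag{2}$$
Full graphs exist on every set: link one element to all the others, and add a maximum matching of the latter.

For a set $A$ of links, let $[A]$ be the partition of $X$ into the connected components of $(X,A)$. Let $L(K)$ be the set of the partitions $[A]$, where $A$ ranges over the sets of links of $K$. When $K$ is triangular, we call $A$ *closed* if no triangle has exactly two links in $A$. The *closure* $\operatorname{cl}(A)$ is obtained by adding the third link of every triangle that has exactly two. It is closed, because triangles share no link, and $[\operatorname{cl}(A)]=[A]$.

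**Lemma 4** *Let $K$ be triangular, with $t$ triangles and $k$ bridges. Then $A\mapsto[A]$ is a bijection from the closed sets onto $L(K)$ and, for closed sets $A$ and $A'$,*
$$[A]\sqcap[A']=[A\cap A'],\qquad[A]\sqcup[A']=[\operatorname{cl}(A\cup A')].$$
*Thus $L(K)$ is a sublattice of $\Pi(X)$ isomorphic to $M_3^t\times\mathbf 2^k$. Moreover, $\rho(x\sqcap y)+\rho(x\sqcup y)=\rho(x)+\rho(y)$ for $x,y\in L(K)$.*

**Proof** Call a path *reduced* if it uses at most one link of each triangle. Two distinct paths with the same endpoints contain a cycle made of one subpath of each. This cycle is a triangle, so one of the two paths is not reduced. Hence two elements are joined by at most one reduced path.

If $A$ is closed, then a shortest path within $A$ is reduced. Indeed, two links of a triangle would be consecutive on the path and could be replaced by the third. It follows that two distinct elements lie in the same block of $[A]$ exactly when their reduced path exists and lies in $A$. This proves the formula for the meet. It also proves injectivity, since a single link is a reduced path. Surjectivity and the formula for the join follow from $[\operatorname{cl}(A)]=[A]$.

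A closed set is specified by choosing independently no link, one link or all three links in each triangle, and any set of bridges. This gives the isomorphism. Finally, $\rho([A])$ is the number of links in a spanning forest of $(X,A)$. It is a sum over the factors, in which each diamond contributes $0$, $1$ or $2$ and each bridge contributes $0$ or $1$, according to the height of the coordinate. The last identity holds in each factor. ■

A *constraint system* $\mathsf K=(K_X)_X$ consists of a triangular graph on each cell. It defines the family
$$\mathcal L(\mathsf K)=\{\mathcal G\in\mathcal N:\ \mathcal G_X\in L(K_X)\text{ for every cell }X\}$$
of the models obtained by imposing some of its links. For $\mathcal G\in\mathcal L(\mathsf K)$, let $A(\mathcal G)$ be the set of all the links of $\mathsf K$ whose constraint holds throughout $W(\mathcal G)$. Closedness and closure are understood cell by cell.

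**Example 2 (Frets' Heads continued)** *Let $e=(H,B)$ and $e'=(H',B')$. The triangle on $\{*,e,e'\}$ carries the constraints $\theta_e=0$, $\theta_{e'}=0$ and $\theta_e=\theta_{e'}$, any two of which imply the third. Its five closed sets describe the possible states of the two edges: both absent, only $e$ present, only $e'$ present, both present with one colour, and both present with different colours.*

## 4. Modular sublattices of RCON models

In this section we first bound the size of a modular lattice of partitions, and then transfer the result to RCON models.

In Lemmas 5 to 8, $L$ is a modular sublattice of $\Pi(X)$ whose least element $\hat0$ is the discrete partition. Its greatest element is $\hat1$, and ${\uparrow}z=\{y\in L:z\sqsubseteq y\}$. Atoms, covers and intervals refer to $L$, whereas ranks refer to $\Pi(X)$. In particular, an atom may have large rank. For $v\sqsubseteq b$ in $L$, we set
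$$C_v(b)=\{y\in L:\ y\sqcap v=\hat0,\ y\sqcup v=b\},\qquad c_v(b)=|C_v(b)| .$$
If $x$ is an atom, then every $y\in L$ satisfies either $x\sqsubseteq y$ or $x\sqcap y=\hat0$. Sorting the elements $y$ by the value of $y\sqcup x$ gives
$$|L|=\sum_{b\in{\uparrow}x}\big(1+c_x(b)\big).\tag{3}$$
The following lemma controls the terms of this sum.

**Lemma 5** *If $x$ is an atom of $L$ and $b\in{\uparrow}x$, then $c_x(b)\le2\rho(x)$.*

**Proof** Put $c=c_x(b)$. We may assume that $c\ge2$. By (F1), every member of $C_x(b)$ is covered by $b$. Let $z$ be the meet of $C_x(b)$. By (F2) the interval $I=[z,b]$ is atomistic, and by (F1) the element $\bar x=x\sqcup z$ is one of its atoms. The members of $C_x(b)$ are exactly the coatoms of $I$ that are not above $\bar x$.

Decompose $I$ as in (F3). A coatom that is not above $\bar x$ differs from $b$ only in the factor to which $\bar x$ belongs. Since the meet of these coatoms is $z$, there is no other factor, and this factor is not $\mathbf 2$ because $c\ge2$. Hence $I$ is the subspace lattice of an irreducible projective geometry of some dimension $d\ge1$ and order $s\ge2$, and $c=s^d$.

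From now on we regard $I$ as a sublattice of $\Pi(X/z)$. Distinct points of the geometry then have the discrete partition as their meet. The set $U=\operatorname{supp}(\bar x)\subseteq X/z$ satisfies $|U|\le2\rho(x)$.

Choose $u_0\in\operatorname{supp}(b)$, taking $u_0\notin U$ if this is possible. The members of $I$ whose support avoids $u_0$ are closed under joins and do not include $b$, so they all lie below one hyperplane. Each of the $c$ points $a$ outside that hyperplane has $u_0\in\operatorname{supp}(a)$. We claim that, for each such point, the block of $a$ containing $u_0$ also contains an element $u(a)\in U\setminus\{u_0\}$.

The claim is clear if $\operatorname{supp}(b)=U$. Otherwise $u_0\notin U$, so that $a\ne\bar x$. Let $a'$ be a third point on the line through $a$ and $\bar x$. Since $a\sqsubseteq a'\sqcup\bar x$ and $u_0\notin U$, we have $u_0\in\operatorname{supp}(a')$. Let $w\ne u_0$ belong to the block of $a'$ containing $u_0$. Then $u_0$ and $w$ lie in one block of $a\sqcup\bar x$, because $a'\sqsubseteq a\sqcup\bar x$. They lie in different blocks of $a$, because $a\sqcap a'$ is discrete. Hence the block of $a$ containing $u_0$ is not a block of $a\sqcup\bar x$, and so it meets $U$. This proves the claim.

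As distinct points have a discrete meet, the map $a\mapsto u(a)$ is injective. Therefore $c\le|U|\le2\rho(x)$. ■

A partition of rank one has a single block of size two, and we identify it with the corresponding link.

**Lemma 6** *If every element of $L$ is a join of members of $L$ of rank one, then $L=L(K)$ for a triangular graph $K$.*

**Proof** Let $K$ be the graph formed by the members of $L$ of rank one, so that $L=L(K)$. Let $A=\{\ell_1,\dots,\ell_m\}$ be the set of links of a cycle, and put $x=[\{\ell_1\}]$. The $m-1$ partitions $[A\setminus\{\ell_1,\ell_j\}]$, $2\le j\le m$, are distinct members of $C_x([A])$. By Lemma 5, $m-1\le2$. ■

For an atom of rank one, (3) and Lemma 5 give only $|L|\le3|{\uparrow}x|$, which is too weak for our purpose. The next two lemmas improve on this, according to whether or not the atoms contain a triangle.

**Lemma 7** *Suppose that $L$ contains the three links $x_1,x_2,x_3$ of a triangle, and let $v$ be their join. Then $|L|\le5|{\uparrow}v|$, and equality implies $C_v(\hat1)\ne\emptyset$.*

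**Proof** Fix $b\in{\uparrow}v$. We count the elements $y\in L$ with $y\sqcup v=b$ according to the value of $y\sqcap v$, which is one of $v,x_1,x_2,x_3,\hat0$. If $y\sqcap v=v$, then $y=b$.

Let $N$ be the set of those $y$ for which $y\sqcap v$ is one of the $x_i$. If $y\sqcap v=x_i$ and $j\ne i$, then $y\sqcap x_j=\hat0$ and $y\sqcup x_j=y\sqcup v=b$. Thus each member of $N$ belongs to two of the three sets $C_{x_j}(b)$. By Lemma 5 each of these sets has at most two elements. Hence $2|N|\le6$, that is, $|N|\le3$.

Finally, let $y\sqcap v=\hat0$. By modularity $(y\sqcup x_i)\sqcap v=x_i$, so the three elements $y\sqcup x_i$ are distinct members of $N$ and exhaust it. Again by modularity,
$$(y\sqcup x_1)\sqcap(y\sqcup x_2)=y\sqcup\big((y\sqcup x_1)\sqcap x_2\big)=y .$$
Hence $y$ is the meet of $N$, and there is at most one such $y$.

The total is at most $1+3+1=5$, and it equals $5$ only if $C_v(b)\ne\emptyset$. Summing over $b$ gives both assertions. ■

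**Lemma 8** *Suppose that $L$ has at least one atom, that all its atoms have rank one, and that no three of them form a triangle. Then there is an atom $x$ such that either $|L|<2|{\uparrow}x|$, or $|L|=2|{\uparrow}x|$ and $C_x(\hat1)\ne\emptyset$.*

**Proof** By Lemma 5, $c_x(b)\le2$ for every atom $x$ and every $b\in{\uparrow}x$. Put $D_x=\{b\in{\uparrow}x:c_x(b)=2\}$. If $D_x=\emptyset$ for some atom $x$, then the result follows from (3). We therefore assume that every $D_x$ is non-empty, and proceed in three steps.

*Step 1. The set $D_x$ has a least element $z_x$.* Suppose that $z$ and $z'$ are distinct minimal elements of $D_x$, so that $c_x(z\sqcap z')\le1$. Take any $y\in C_x(z)$ and $y'\in C_x(z')$. By modularity,
$$(y\sqcap z')\sqcup x=(y\sqcup x)\sqcap z'=z\sqcap z'.$$
Hence $y\sqcap z'\in C_x(z\sqcap z')$, and likewise $y'\sqcap z\in C_x(z\sqcap z')$. These two elements must coincide, so both lie below $y$ and below $y'$. Modularity now gives
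$$(y\sqcup y')\sqcap z=y\sqcup(y'\sqcap z)=y,\qquad(y\sqcup y')\sqcap z'=y' .\tag{4}$$
Since $x\sqsubseteq z$ and $x\not\sqsubseteq y$, it follows that $x\not\sqsubseteq y\sqcup y'$. Thus $y\sqcup y'\in C_x(z\sqcup z')$. By (4), the four choices of $(y,y')$ give four distinct members of $C_x(z\sqcup z')$, which is impossible.

*Step 2. There is a join-irreducible element $g_x$, strictly below $z_x$, that is not an atom.* Write $C_x(z_x)=\{y,y'\}$. These two elements are incomparable, because both are covered by $z_x$. Let $g$ be minimal among the elements of $L$ that are below $y$ and not below $y'$. Every element smaller than $g$ is below $y'$, so $g$ is join-irreducible. Also, $g\sqsubseteq y$ is strictly below $z_x$.

Put $g'=y'\sqcap(g\sqcup x)$. Then $g'\ne g$ and $g\sqcap x=g'\sqcap x=\hat0$, and by modularity
$$g'\sqcup x=(y'\sqcup x)\sqcap(g\sqcup x)=g\sqcup x .$$
By (F1), both $[\hat0,g]$ and $[\hat0,g']$ are isomorphic to $[x,g\sqcup x]$. If $g$ were an atom, then $x,g,g'$ would be three distinct links with $g'\sqsubseteq g\sqcup x$, and so they would form a triangle. Hence we can take $g_x=g$.

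*Step 3. The choice of the atom.* Let $a$ be an atom for which $|{\uparrow}g_a|$ is largest. Let $x$ be an atom below $g_a$, so that $x\ne g_a$ by Step 2. We claim that $c_x(b)=0$ for every $b\in{\uparrow}g_a$. Indeed, if $y\in C_x(b)$, then modularity gives
$$g_a=g_a\sqcap(y\sqcup x)=(g_a\sqcap y)\sqcup x .$$
Here $g_a\sqcap y$ is not above $x$, so both terms of the join are strictly below $g_a$. This contradicts join-irreducibility.

By the claim and Step 1, for every $b\in{\uparrow}x$,
$$c_x(b)\le1+\mathbf 1\{b\in{\uparrow}z_x\}-\mathbf 1\{b\in{\uparrow}g_a\}.$$
Both ${\uparrow}z_x$ and ${\uparrow}g_a$ are contained in ${\uparrow}x$, so (3) yields
$$|L|\le2|{\uparrow}x|+|{\uparrow}z_x|-|{\uparrow}g_a| .$$
By Step 2 and the choice of $a$, we have $|{\uparrow}z_x|<|{\uparrow}g_x|\le|{\uparrow}g_a|$. Hence $|L|<2|{\uparrow}x|$. ■

We can now solve the extremal problem for partitions.

**Theorem 9** *Let $|X|=n+1$, and let $L$ be any modular sublattice of $\Pi(X)$. Then $|L|\le\mu(n)$. Equality holds if and only if $L=L(K)$ for a full triangular graph $K$ on $X$.*

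**Proof** If $K$ is full, then $L(K)$ is a modular sublattice with $\mu(n)$ elements, by Lemma 4 and (2). We prove the remaining assertions by induction on $n$, the case $n=0$ being trivial. We use the inequalities
$$2\mu(m)\le\mu(m+1),\qquad\mu(m)\mu(m')\le\mu(m+m'),\qquad2r+1\le\mu(r)\quad(r\ge2).$$
The first two are immediate from the definition, and the third follows from $\mu(2)=5$ and the first.

Let $n\ge1$. If $z\in L$ is not discrete, then ${\uparrow}z$ is a modular sublattice of $\Pi(X/z)$. By induction and Lemma 4,
$$|{\uparrow}z|\le\mu(n-\rho(z)),\quad\text{and equality implies that }{\uparrow}z\text{ is atomistic.}\tag{5}$$
If the least element of $L$ is not discrete, or if $|L|=1$, it follows that $|L|<\mu(n)$. We may thus assume that the least element is discrete and that $L$ has an atom.

Suppose that some atom $x$ has rank $r\ge2$. By (3), Lemma 5 and the fact that $c_x(x)=1<2r$,
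$$|L|<(2r+1)\,|{\uparrow}x|\le\mu(r)\mu(n-r)\le\mu(n).$$

Suppose now that all the atoms have rank one. If three of them form a triangle, let $v$ be their join. Then Lemma 7 and (5) give
$$|L|\le5|{\uparrow}v|\le5\mu(n-2)=\mu(n).$$
Otherwise, let $v$ be the atom provided by Lemma 8. Then
$$|L|\le2|{\uparrow}v|\le2\mu(n-1)\le\mu(n).$$
This proves the bound.

If $|L|=\mu(n)$, then we are in one of the last two cases, with equality throughout. Hence ${\uparrow}v$ is atomistic by (5), and there exists $y\in C_v(\hat1)$. By (F1) the interval $[\hat0,y]$ is isomorphic to ${\uparrow}v$, so $y$ is a join of atoms of $L$. The same is true of $v$, and therefore of $\hat1=y\sqcup v$. By (F2), $L$ is atomistic. Its atoms have rank one, so Lemma 6 gives $L=L(K)$ with $K$ triangular. Finally, $K$ is full by Lemma 4 and (2). ■

The following is our main result on RCON models.

**Theorem 10** *Fix a frame, and let $\mathcal N$ be the corresponding lattice of RCON models.*

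*(i) Let $\mathsf K$ be a constraint system with $t$ triangles and $k$ bridges in total. Then $\mathcal L(\mathsf K)$ is a modular sublattice of $\mathcal M$, isomorphic to $M_3^t\times\mathbf 2^k$. The map $\mathcal G\mapsto A(\mathcal G)$ is a bijection from $\mathcal L(\mathsf K)$ onto the closed sets of links. For $\mathcal G,\mathcal H\in\mathcal L(\mathsf K)$,*
$$A(\mathcal G\vee\mathcal H)=A(\mathcal G)\cap A(\mathcal H),\qquad A(\mathcal G\wedge\mathcal H)=\operatorname{cl}\big(A(\mathcal G)\cup A(\mathcal H)\big),\tag{6}$$
$$W(\mathcal G\vee\mathcal H)=W(\mathcal G)+W(\mathcal H),\qquad W(\mathcal G\wedge\mathcal H)=W(\mathcal G)\cap W(\mathcal H).\tag{7}$$

*(ii) Every modular sublattice $\mathcal L$ of $\mathcal N$ satisfies*
$$|\mathcal L|\le\prod_{X}\mu(|X|-1),$$
*where the product is over the cells. Equality holds if and only if $\mathcal L=\mathcal L(\mathsf K)$ for a constraint system in which every $K_X$ is full.*

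*In particular, the largest modular sublattices of $\mathcal M$ have exactly $\mu(p-1)\,\mu\big(\binom p2\big)$ elements.*

**Proof** (i) In each cell $X$, the set $A(\mathcal G)$ is the closed set that corresponds to $\mathcal G_X$. Everything except (7) thus follows from Lemmas 2 and 4, since $M_3$ and $\mathbf 2$ are self-dual. By Lemma 2, $\mathcal G\wedge\mathcal H$ is defined by the constraints of $\mathcal G$ together with those of $\mathcal H$, which is the second identity in (7). By (1) and the rank identity of Lemma 4,
$$\dim W(\mathcal G\vee\mathcal H)=\dim W(\mathcal G)+\dim W(\mathcal H)-\dim\big(W(\mathcal G)\cap W(\mathcal H)\big).$$
The right-hand side is the dimension of $W(\mathcal G)+W(\mathcal H)$, which is a subspace of $W(\mathcal G\vee\mathcal H)$. The two spaces are therefore equal.

(ii) For each cell put $L_X=\{\mathcal G_X:\mathcal G\in\mathcal L\}$. By Lemma 2, $L_X$ is a sublattice of $\Pi(X)$ and a homomorphic image of the dual of $\mathcal L$. Hence it is modular, and Theorem 9 gives
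$$|\mathcal L|\le\prod_X|L_X|\le\prod_X\mu(|X|-1).$$
The first inequality is an equality exactly when $\mathcal L$ corresponds to the whole product of the $L_X$. The second is an equality exactly when every $L_X$ has the form $L(K_X)$ with $K_X$ full. The last assertion is the case of the trivial frame. ■

The rules (6) take time linear in the number of links, because the closure needs a single pass over the triangles. We conclude the section by showing that, if all the ordinary GGMs are to be retained, modularity forces the edges to be compared in fixed pairs.

**Proposition 11** *Let $\mathcal L$ be a modular sublattice of $\mathcal M$ that contains every uncoloured graph. Then there is a collection of disjoint pairs of elements of $F$ that contains every non-atomic edge colour class of every member of $\mathcal L$.*

**Proof** Put $X=F\cup\{*\}$ and $L=\{\mathcal G_X:\mathcal G\in\mathcal L\}$, which is a modular sublattice of $\Pi(X)$. The uncoloured graphs show that $L$ contains every partition in which all the blocks avoiding $*$ are singletons. In particular, it contains the discrete partition and all the links $\{*,e\}$.

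Let $y\in L$, and let $e\ne f$ lie in a block of $y$ avoiding $*$. The meet of $y$ with the partition whose only non-singleton block is $\{*,e,f\}$ is the link $\{e,f\}$, which therefore belongs to $L$. Hence $y$ is a join of members of $L$ of rank one. By Lemma 6, $L=L(K)$ with $K$ triangular.

In $K$ the element $*$ is linked to all the others. The links avoiding $*$ are pairwise disjoint, since two adjacent ones would lie on a cycle of length four through $*$. An edge colour class of a member of $\mathcal L$ is connected by links avoiding $*$, so it is atomic or is one of these links. ■

## 5. Application to RCON models for paired data

In this section $p=2q$ with $q\ge2$, and $i'=i+q$ is the twin of $i\in\{1,\dots,q\}$. Exchanging every vertex with its twin maps an edge $e$ to its twin $e'$. The $q$ edges $(i,i')$ are fixed, and the others form $q(q-1)$ twin pairs. Following Roverato and Nguyen (2022), the family $\mathcal P$ of *PD-RCON models* consists of the graphs in which each non-atomic colour class is a pair of twin vertices or a pair of twin edges. We denote by $\mathcal T$ the complete graph in which all these pairs are colour classes.

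Roverato and Nguyen (2024, Section 4) observed that PD-RCON models require comparable scales only for twin variables. We therefore compare $\mathcal P$ with the family $\mathcal S$ of all the RCON models that share this feature. Formally, $\mathcal S$ consists of the RCON models that are invariant under every transformation
$$(Y_i,Y_{i'})\mapsto(\lambda_iY_i,\lambda_iY_{i'}),\qquad\lambda_1,\dots,\lambda_q>0 .$$

Such a transformation multiplies each entry of $\Theta$ by a factor. Every model contains a concentration matrix that is non-zero on all its colour classes, for instance a small perturbation of the identity. A model is therefore invariant exactly when the members of each colour class receive the same factor for all $\lambda_1,\dots,\lambda_q$. It follows that $\mathcal S$ is the lattice $\mathcal N$ of the frame with cells
$$\{i,i'\},\qquad\{*,(i,i')\},\qquad X_{ij}=\{*,(i,j),(i',j'),(i,j'),(j,i')\}\quad(i<j),$$
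where $i,j\in\{1,\dots,q\}$.

**Theorem 12** *Let $p=2q\ge4$.*

*(i) The family $\mathcal P$ is a modular, non-distributive sublattice of $\mathcal M$, isomorphic to $M_3^{q(q-1)}\times\mathbf 2^{p}$. Its meet and join satisfy (6) and (7).*

*(ii) No modular sublattice of $\mathcal S$ has more than $|\mathcal P|=4^q5^{q(q-1)}$ elements, and exactly $15^{\binom q2}$ of them have this size.*

*(iii) Every modular sublattice of $\mathcal S$ that contains $\mathcal T$ and all the uncoloured graphs is contained in $\mathcal P$. In particular, $\mathcal P$ is the only largest one that contains these models.*

*(iv) The largest modular sublattices of the whole lattice $\mathcal M$ have more than $|\mathcal P|$ and fewer than $3^q|\mathcal P|$ elements, and one of them contains $\mathcal P$.*

**Proof** On each cell with two elements take the single link. On $X_{ij}$ take the two triangles $\{*,e,e'\}$ given by its two twin pairs. For this constraint system $\mathsf K$ we have $\mathcal L(\mathsf K)=\mathcal P$. There are $q(q-1)\ge2$ triangles and $2q$ bridges, so (i) follows from Theorem 10(i).

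Every graph of $\mathsf K$ is full, and Theorem 10(ii) gives the bound in (ii). A full graph on five elements consists of two triangles with a common element, and there are $5\cdot3=15$ such graphs. Distinct graphs $K$ give distinct lattices $L(K)$, as is seen from the members of rank one. The count in (ii) follows.

For (iii) we apply Proposition 11. Because of $\mathcal T$, the collection of disjoint pairs contains all the twin pairs of edges. The only other edges are the $(i,i')$, which in $\mathcal S$ cannot share a colour with any edge. The only non-atomic vertex classes allowed in $\mathcal S$ are the pairs $\{i,i'\}$. Hence every member of the sublattice belongs to $\mathcal P$.

For (iv), note that $\binom p2=2q(q-1)+q$. By Theorem 10, the largest size is $2\cdot5^{q-1}\cdot5^{q(q-1)}\mu(q)$. Its ratio to $|\mathcal P|$ satisfies
$$1<\frac{2\cdot5^{q-1}\mu(q)}{4^q}\le\frac25\Big(\frac{5^{3/2}}4\Big)^q<3^q,$$
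where we used $2^q\le\mu(q)\le5^{q/2}$. To obtain a largest sublattice containing $\mathcal P$, we extend $\mathsf K$ to the trivial frame. On $V$ add the links $\{1,i\}$ and $\{1,i'\}$ for $2\le i\le q$. On $F\cup\{*\}$ add a maximum matching of the $q$ elements $(i,i')$. Both resulting graphs are full and contain the links of $\mathsf K$. ■

The product structure also answers the question of Roverato and Nguyen (2022, Section 6) on distributive sublattices.

**Corollary 13** *Let $p=2q\ge4$. A sublattice of $\mathcal P$ is distributive if and only if, for each twin pair of distinct edges $e,e'$, at least one of the following three states occurs in none of its members: only $e$ is present; only $e'$ is present; both are present with one colour. Hence $\mathcal P$ has exactly $3^{q(q-1)}$ maximal distributive sublattices, and each is a Boolean lattice with $2^{2q^2}$ elements.*

**Proof** The three states are the middle elements of the diamond associated with $e,e'$. If they all occur, then the sublattice projects onto $M_3$ and is not distributive. Conversely, deleting one middle element from $M_3$ leaves a sublattice isomorphic to $\mathbf 2^2$. Doing so in every diamond gives a sublattice of $\mathcal P$ isomorphic to $\mathbf 2^{2q(q-1)+2q}$, and every sublattice satisfying the condition lies in one of these. They are $3^{q(q-1)}$ distinct sets of the same size, so each of them is maximal. ■

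**Example 3 (Frets' Heads continued)** *Here $q=2$. There are $13{,}155$ RCON models, and a largest modular sublattice contains $\mu(3)\mu(6)=1250$ of them. The lattice $\mathcal S$ has $832$ elements. Its largest modular sublattices have $400$ elements, and $\mathcal P$ is one of these fifteen. In turn, $\mathcal P$ has nine maximal distributive sublattices, each with $256$ elements.*

*To illustrate (6), take $e$ and $e'$ as in Example 2. Suppose that $\mathcal G$ contains only $e$, whereas $\mathcal H$ contains both edges with one colour. On this triangle $A(\mathcal G)$ is the link $\{*,e'\}$ and $A(\mathcal H)$ is the link $\{e,e'\}$. The intersection is empty, so $\mathcal G\vee\mathcal H$ contains both edges with different colours. The closure of the union is the whole triangle, so $\mathcal G\wedge\mathcal H$ contains neither edge. This closure accounts for the set $E^*$ removed from the meet in Theorem 4 of Roverato and Nguyen (2022).*

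## 6. Conclusions and future research directions

We have determined the largest modular sublattices of the lattice of RCON models, for any frame of admissible comparisons. They are products of diamonds and two-element chains, their meet and join are computed on sets of links, and their join is the sum of the linear parameter spaces. PD-RCON models form one of these largest sublattices within the models that are invariant under a common change of unit in each pair of twins, and the only one there that contains all the GGMs and the symmetric complete graph.

Our results concern the structure of search spaces, and we have not studied the statistical performance of searches within them. With more than two dependent groups, Proposition 11 shows that a modular search space containing all the GGMs cannot allow three homologous edges to share a colour. It would therefore be useful to know how large a sublattice can be under lattice identities weaker than modularity. It is also open whether modular sublattices whose size is close to the bound must be close in structure to the extremal ones.
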